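# Counting Is Nearly Optimal among Efficient On-line Learners, under Standard Circuit Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold, Littlestone and Long gave two algorithms for on-line learning under constraints on false positive and false negative mistakes. One is optimal for every target class but appears to be slow. The other only counts consistent functions. We ask what a learner can do in time polynomial in the full table of a class of size $n$.

Unless NP has polynomial-size circuits, no such learner improves on the exponent achieved by counting. For each fixed $l\ge1$ and $\varepsilon>0$, it cannot guarantee at most $l$ false negatives and $n^{(1-\varepsilon)/(l+1)}$ false positives, even on classes that can be learned with one false negative and $n^\varepsilon$ false positives. Under the non-uniform Exponential Time Hypothesis, we prove a similar result for deterministic learners and every linear loss with cost ratio $n^{o(1)}$. In particular, $(1-\varepsilon)\log_2 n$ mistakes can be forced on classes whose optimal mistake bound is at most $\varepsilon\log_2 n$.

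## 1 Introduction

We study the computational cost of learning in the mistake-bound model [Lit88] when the two kinds of mistake are treated separately. An adversary picks a target $f$ from a known class $F$ of $n$ functions from a finite domain $X$ to $\{0,1\}$. Each trial has three steps:

1. An instance $x\in X$ is shown to the learner.
2. The learner predicts 0 or 1.
3. The value $f(x)$ is revealed.

Let $M_+$ count the incorrect 1 predictions (false positives) and $M_-$ the incorrect 0 predictions (false negatives). Helmbold, Littlestone and Long [HLL00] ask the learner to keep $(M_+,M_-)$ inside a given region. The same problem has recently arisen in learning verifiers, where accepting a faulty argument is much worse than rejecting a sound one [BBF+26].

They give two general algorithms. Algorithm *SCS* examines the structure of $F$, and meets a constraint whenever any algorithm can. Algorithm *CCS* counts the consistent functions on each side of the current instance, and meets a constraint whenever it can be met for all classes of size $n$. They generalize the Standard Optimal Algorithm and the Halving Algorithm, respectively. The authors observe that *CCS* can be far from optimal and that *SCS* seems far less efficient. This leaves a basic question. When a class is much easier than its size suggests, can an efficient learner take advantage of that?

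We show that in general it cannot, under standard assumptions on circuit size. We are generous to the learner: it receives the whole $n\times|X|$ table of $F$, and may use time polynomial in the size of the table on every trial. Our lower bounds hold for infinitely many $n$, with $|X|$ polynomial in $n$.

Suppose first that at most $l$ false negatives are permitted. Algorithm *CCS* then needs at most $(l+1)n^{1/(l+1)}$ false positives. If the class can be learned with $k$ false positives and no false negatives, a simple efficient rule achieves this. We show that allowing a single false negative changes the situation completely. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then for fixed $l\ge 1$ every efficient learner, even a randomized one, can be made to violate

$$M_+\le n^{(1-\varepsilon)/(l+1)},\qquad M_-\le l$$

on a class for which $M_+\le n^\varepsilon$, $M_-\le1$ is achievable (Theorem 8). Under the non-uniform Exponential Time Hypothesis (ETH), $n^\varepsilon$ can be replaced by a power of $\log n$, and $l$ may grow as $o(\log n/\log\log n)$. On the other hand, if $\mathrm{NP}\subseteq\mathrm{P/poly}$ then *SCS* has polynomial-size circuits. So for learners given by small circuits, either the optimal algorithm is available or the exponent of *CCS* cannot be improved.

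We next consider the loss $M_++bM_-$ with $b\ge1$. Here *CCS* guarantees loss at most $\log_\alpha n$, where $\alpha^{-1}+\alpha^{-b}=1$. Under non-uniform ETH, for every $b=n^{o(1)}$, each efficient deterministic learner can be forced to incur loss $(1-\varepsilon)\log_\alpha n$ on a class whose optimal loss is at most $\varepsilon\log_\alpha n$ (Theorem 11). Taking $b=1$ shows that even the leading constant of the Halving Algorithm cannot be improved on such classes. If in addition $b$ exceeds every power of $\log n$, the best ratio to the optimal loss that such a learner can guarantee is $(1+o(1))\log n/\log b$ (Corollary 13).

Earlier hardness results for classes given by tables concern exact optimality or the value of the optimum. Frances and Litman [FL98] showed that exactly optimal learning is at least as hard as computing the VC dimension. Manurangsi and Rubinstein [MR17] and Manurangsi [Man23] proved conditional hardness of approximating the optimal mistake bound. Hardness of the value does not by itself limit a learner. For example, the best bound on $M_+$ subject to $M_-=0$ is essentially the size of a largest semi-induced matching. That quantity is very hard to approximate [CLN13], yet the simple rule mentioned above attains it.

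Other lower bounds for efficient learners use classes too large to tabulate [Blu94, BKST25], or restrict access to an oracle [AHR25]. Counting is unavailable in those settings, whereas here it is the algorithm to beat. On the positive side, the method of Assos et al. [AAD+23] efficiently achieves $2^{O(d)}$ mistakes when the optimal bound is $d$. This improves on halving only for $d=O(\log\log n)$.

The proof has two parts. In Section 2 we introduce *locks*. A lock is a class built from a formula. It contains a prescribed hard subclass if the formula is satisfiable, and is easy otherwise. We arrange locks in a tree, with satisfiable formulas along only one path. A learner that knows the path pays for at most one hard subclass. An efficient learner discovers the path one level at a time and pays at every level. This part uses the hybrid argument [GM84] and the minimax argument familiar from hard-core distributions [Imp95].

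Section 3 constructs the locks. To match the counting bound, a lock must be barely larger than the subclass it hides. As in [FGL+96], we start from local views of a probabilistically checkable proof, and the need for economy resembles the need for few free bits in [Hås99]. Here, however, only the number of functions has to be nearly optimal. We therefore put the local views in the instances, and let each function record just a few parities of the proof.

## 2 General Constraints

### 2.1 Definitions and Notation

Logarithms are to base 2 unless marked otherwise. A *constraint* is a bounded, downward-closed set of pairs $(M_+,M_-)$. We write $RECT(k,l)$ for the constraint $M_+\le k$, $M_-\le l$. Following [HLL00], $\mathrm{EGuar}(C,F)$ means that some deterministic algorithm satisfies $C$ for all targets in $F$ and all sequences of instances.

A deterministic learner has *exponent* $c$ if its prediction in trial $t$ is computed by a circuit of size at most $(2n|X|t)^c$. The inputs are the table of $F$, the earlier examples and the current instance. The circuit may depend arbitrarily on $n$, $|X|$, $t$ and the constraint or loss, but not on the entries of the table.

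A randomized learner of exponent $c$ is a distribution over such learners. A learner is *efficient* if it has some exponent. This includes all polynomial-time algorithms.

Let $\mathrm{sat}(\nu)$ be the size of the smallest circuit deciding satisfiability of 3CNF formulas with $\nu$ clauses. We use two assumptions.

- **$\mathrm{NP}\not\subseteq\mathrm{P/poly}$:** the function $\mathrm{sat}(\nu)$ is not bounded by a polynomial.
- **Non-uniform ETH:** for some $\delta_0>0$, we have $\mathrm{sat}(\nu)>2^{\delta_0\nu}$ for infinitely many $\nu$. (By [IPZ01], it does not matter whether one counts clauses or variables.)

We identify a class with a matrix whose rows are functions and whose columns are instances. For columns $x_1,\dots,x_q$, let $W_i$ be the set of rows that vanish on $x_1,\dots,x_i$. The sequence is a *chain* if

$$W_0\supsetneq W_1\supsetneq\dots\supsetneq W_q\neq\emptyset .$$

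Its $i$th *step* removes the rows of $W_{i-1}\setminus W_i$. The *height* of a matrix is the greatest length of a chain.

The *cautious rule* predicts 1 on $x$ exactly when some row that vanishes on all earlier negative examples has value 1 at $x$.

**Lemma 1** *On a class of height $\kappa$, the cautious rule satisfies $RECT(\kappa,0)$, and no deterministic learner satisfies $RECT(\kappa-1,0)$.*

**Proof** The target vanishes on the negative examples, so the rule makes no false negatives. A correctly predicted negative example removes no rows, so the false positives form a chain. Conversely, present a longest chain with all labels 0. At each step the label 1 is still possible, so a learner that never makes a false negative must predict 1. □

### 2.2 The complexity of *SCS*

We first note that some assumption is necessary.

**Theorem 2** *If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then SCS is efficient.*

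**Proof** Apart from elementary operations, *SCS* evaluates one predicate $\mathrm{EGuar}(C',F')$ per trial, with $F'\subseteq F$. Apply the recursion in [HLL00, Theorem 1] repeatedly. It shows that the predicate is false exactly when there is a full binary tree of instances in which each root-to-leaf path is consistent with a member of $F'$, and has numbers of 0 and 1 labels that violate $C'$.

Different leaves need different functions, so the tree has at most $n$ leaves. Only the restriction of $C'$ to $\{0,\dots,n\}^2$ matters. The predicate is therefore in coNP, and has polynomial-size circuits under the hypothesis. □

### 2.3 Locks and a general lower bound

Let $P\subseteq\{0,1\}^B$ be a set of $m\ge2$ *words*, each having at most $w$ ones. A *strategy* predicts each bit of a word from the preceding bits. We call $P$ *$\rho$-hard* for a constraint $C$ if every deterministic strategy violates $C$ on at least a fraction $\rho$ of the words.

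A *lock* for $P$ is a 0/1 matrix $K$ with rows $P\times Z$ and columns $\{1,\dots,B\}\times Y$, where $Z$ and $Y$ are finite sets. It defines a second matrix

$$G\big((p,z),(j,y)\big)=K\big((p,z),(j,y)\big)\vee p_j .$$

We call $j$ the *index* of the column $(j,y)$. A *key* consists of one row $(p,z_p)$ for each word and one column $(j,y_j)$ for each index, such that $K$ vanishes on this submatrix. On a key, $G$ is a copy of $P$.

A *$\kappa$-locking* of $P$ assigns to each formula $\varphi$ with $\nu$ clauses a lock $K_\varphi$, always with the same $Z$ and $Y$, such that:

- **(L1)** $K_\varphi$ has height at most $\kappa$.
- **(L2)** If $\varphi$ is satisfiable, then $K_\varphi$ has a key.
- **(L3)** If $\varphi$ is unsatisfiable, then $G_\varphi$ has height at most $\kappa$.

**Theorem 3** *For each $c$ there is a $c'$ with the following property. Suppose that $P$ is $\rho$-hard for $C$ and has a $\kappa$-locking with $(m|Z|)^L\le n$, where $L\ge1$. Suppose that $K_\varphi$ is computed from $\varphi$ by a circuit of size at most $S$, where $S\ge\max\{n,\nu,B|Y|\}$ and $\mathrm{sat}(\nu)>S^{c'}$. Then for every randomized learner of exponent $c$ there is a class $F$ of size $n$, on at most $2nB|Y|$ instances, such that:*

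*(a) $\mathrm{EGuar}\big(RECT(L(\kappa+2)+1,\;w),F\big)$ holds.*

*(b) For some target in $F$ and some sequence of $L$ blocks of $B$ trials, with probability at least $\rho^L-1/(2n)$ the learner's mistakes within each block violate $C$.*

We describe the classes first. Let $R=P\times Z$. A *node* is a sequence of fewer than $L$ elements of $R$. Suppose that each node $u$ has been given a formula, and write $K_u$ and $G_u$ for its matrices.

There is an instance $(u,x)$ for each node $u$ and column $x$. For each $\vec r=(r_1,\dots,r_L)\in R^L$ there is a function

$$f_{\vec r}(u,x)=\begin{cases}G_u(r_i,x)&\text{if }u=(r_1,\dots,r_{i-1}),\\ 1&\text{if $u$ is not a prefix of }\vec r.\end{cases}$$

Add functions equal to 1 on all these instances until there are $n$ in all. Finally, add for each function a *marker* instance at which it alone takes the value 0. The functions are now distinct, and there are at most $2nB|Y|$ instances.

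**Lemma 4** *If all nodes with satisfiable formulas are prefixes of one sequence $\vec r^{\,*}\in R^L$, then the class satisfies part (a) of Theorem 3.*

**Proof** On a marker, predict 1 unless that marker has already been labeled 0. This costs at most one false positive in total.

Treat each node $u$ separately, and predict 1 there until a negative example at $u$ appears. That can happen only at the at most $L$ nodes that are prefixes of the target, and costs one false positive at each. At such a node, all labels are given by one row $r=(p,z)$ of $G_u$.

If the formula at $u$ is unsatisfiable, continue with the cautious rule for $G_u$. By (L3), this costs at most $\kappa$ false positives and no false negatives.

Otherwise, let $r^*$ be the entry of $\vec r^{\,*}$ that follows $u$. Predict 1 on the column $(j,y)$ exactly when one of the following holds:

1. Row $r^*$ of $G_u$ agrees with all earlier examples at $u$, and has value 1 on this column.
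2. The cautious rule for $K_u$, given the negative examples at $u$, predicts 1.
3. A false negative has already been made at $u$ on a column of index $j$.

The first condition causes at most one false positive. Row $r$ of $K_u$ vanishes on every negative example, so by (L1) the second causes at most $\kappa$.

At a false negative the second condition fails. Hence $K_u(r,(j,y))=0$, and so $p_j=1$. It follows that the third condition causes no mistakes, and that there are at most $w$ false negatives at $u$. By the first condition, there are none if $r=r^*$.

Thus false negatives occur only at the node where the target leaves $\vec r^{\,*}$. Adding up the mistakes proves the lemma. □

The next lemma turns worst-case hardness into indistinguishability. The distributions it provides need not be efficiently samplable.

**Lemma 5** *Let $T\ge1$ and $0<\gamma<1$. If $\mathrm{sat}(\nu)$ exceeds a fixed polynomial in $T$, $\nu$ and $1/\gamma$, then there are distributions $D_1$ on satisfiable and $D_0$ on unsatisfiable $\nu$-clause formulas with the following property. The acceptance probabilities under $D_1$ and $D_0$ of any circuit of size at most $T$ differ by at most $\gamma$.*

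**Proof** Consider the following finite zero-sum game. One player picks a circuit $Q$ of size at most $T$, or the negation of one. The other picks a satisfiable $\varphi_1$ and an unsatisfiable $\varphi_0$. The payoff is $Q(\varphi_1)-Q(\varphi_0)$.

If the distributions do not exist, the minimax theorem gives a random $Q$ with $\mathbf E\,Q(\varphi_1)-\mathbf E\,Q(\varphi_0)\ge\gamma$ for all such pairs. There are $2^{O(\nu\log\nu)}$ formulas. By Hoeffding's inequality, some sample of $O(\gamma^{-2}\nu\log\nu)$ circuits estimates $\mathbf E\,Q(\varphi)$ within $\gamma/3$ for all of them. Comparing this estimate with a fixed threshold decides satisfiability. □

**Proof of Theorem 3** Take $D_0$ and $D_1$ from Lemma 5, with $\gamma=1/(2Ln)$ and $T$ a sufficiently large power of $S$, depending only on $c$. This determines $c'$. Fix a key for each satisfiable formula.

Draw the following independently:

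- formulas $\psi_1,\dots,\psi_L$ from $D_1$;
- words $p^1,\dots,p^L$ uniformly from $P$;
- a formula $\chi_u$ from $D_0$ for each node $u$.

Let $r_i$ be the row that the key of $\psi_i$ assigns to $p^i$, and let $u_i=(r_1,\dots,r_{i-1})$. *Block $i$* presents, at node $u_i$, the $B$ columns of the key of $\psi_i$ in order, with labels $p^i_1,\dots,p^i_B$.

In *experiment $i$*, the nodes $u_1,\dots,u_i$ carry $\psi_1,\dots,\psi_i$, and every other node $u$ carries $\chi_u$. The learner receives the resulting table and then the first $i$ blocks. Write $\Pr_i$ for probability in this experiment. Let $V_i$ be the event that $C$ is violated within each of the first $i$ blocks.

In experiment $i$, the word $p^i$ is independent of the table, the instances, the earlier labels and the learner's random choices. Once these are fixed, the learner acts in block $i$ as a deterministic strategy. Therefore

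$$\Pr\nolimits_i(V_i)\ge\rho\,\Pr\nolimits_i(V_{i-1}).\tag{1}$$

Now compare experiments $i$ and $i+1$. Fix the learner's random choices, $\psi_1,\dots,\psi_i$, $p^1,\dots,p^i$, and all $\chi_u$ with $u\ne u_{i+1}$. The first $i$ blocks are then fixed, and $V_i$ depends only on the formula at $u_{i+1}$. That formula has distribution $D_0$ in one experiment and $D_1$ in the other.

A circuit of size $T$ decides $V_i$ from this formula. It computes the missing part of the table, runs the learner on the fixed blocks, and checks the mistake counts against $C$. It needs no key for its input. Hence

$$\Pr\nolimits_{i+1}(V_i)\ge\Pr\nolimits_i(V_i)-\gamma.\tag{2}$$

Together, (1) and (2) give $\Pr_L(V_L)\ge\rho^L-L\gamma$. In experiment $L$, all the labels agree with the target $f_{(r_1,\dots,r_L)}$, and Lemma 4 applies. By averaging, some fixed choice of formulas and words satisfies both (a) and (b). □

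## 3 Linear Constraints

### 3.1 Definitions and Basic Results

A *test system* has a set of variables, taking labels in $\mathbf F_2^s$, and a list of $N$ tests. Each test consists of an ordered pair $(u,v)$ of variables, its two *ends*, and a set of accepted pairs of labels. There are $2N$ ends in all, and we discard variables that occur at none.

The system is *satisfiable* if one labeling passes every test. It is *$\sigma$-sound* if, for any two labelings $g$ and $g'$, at most a fraction $\sigma$ of the tests accept $(g(u),g'(v))$. It is *expanding* if, whenever a set of variables accounts for a fraction $\mu$ of the ends, at least a fraction $\mu^2$ of the tests have both ends in that set.

The following are standard consequences of published results. Appendix A gives the derivations.

**Lemma 6** *For every $\sigma>0$ there are deterministic reductions of the following two kinds. Each maps satisfiable $\nu$-clause formulas to satisfiable systems, and unsatisfiable ones to $\sigma$-sound systems.*

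*(a) A polynomial-time reduction producing expanding systems, with $s$ depending only on $\sigma$.*

*(b) For each $\delta>0$ and all large $\nu$, a reduction with $s=\lceil\delta\nu\rceil$, running in time $2^s$, with $N$ depending only on $\sigma$ and $\delta$.*

Both of our lockings follow one plan. Each index $j$ receives a list of $q$ tests. Each word $p$ receives a list of $h$ *probes*, where a probe consists of an end and a linear functional $\xi:\mathbf F_2^s\to\mathbf F_2$. Tests and ends are named by their positions in the system. The lists can thus be chosen once for each value of $N$ and built into a circuit.

In a column $(j,y)$, the string $y\in Y=\{0,1\}^{2sq}$ gives a pair of labels for each test on the list of $j$. We say that the column *asserts* these labels for the corresponding variables. It is *valid* if all $q$ pairs are accepted. In a row $(p,z)$, the string $z\in Z=\{0,1\}^h$ gives an answer to each probe of $p$.

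Set $K((p,z),(j,y))=1$ if the column is invalid. Also set it to 1 if the column asserts a label $a$ for the variable of some probe of $p$, and $\xi(a)$ differs from the answer to that probe. All other entries are 0.

A labeling that passes every test supplies an answer to every probe and a valid column for every index. These form a key, so (L2) always holds.

To bound heights, we follow a chain in $K$ or $G$. Its columns are valid, since some row vanishes on all of them. At each point of the chain we use the following terms.

- The *hull* $A_v$ of a variable $v$ is the affine hull of the labels asserted for it so far.
- The space $U_v$ consists of the differences of elements of $A_v$, with $U_v=\{0\}$ if $A_v$ is empty. Its dimension is $d_v$.
- A word is *alive* if each of its probes vanishes on the space $U_v$ of its variable.
- A test with ends $(u,v)$ is *open* if it accepts a pair in $A_u\times A_v$.

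Hulls only grow. So the set of alive words only shrinks, and once an index has been used, its tests remain open.

**Lemma 7** *The following hold along any chain in $K$ or $G$.*

*(a) A step that enlarges no hull can occur only in $G$, and its index has not been used before.*

*(b) A step that makes no empty hull non-empty removes all remaining rows of some word. That word was alive, and had a remaining row, before the step.*

*(c) If the system is $\sigma$-sound, then for each $D$, at most a fraction $\sigma2^D$ of the tests are open and have $d_u+d_v\le D$.*

**Proof** For a remaining row, each probe equals its answer on all labels asserted for its variable, and hence on their affine hull. In particular, the word of a remaining row is alive.

If no hull grows, then $K$ vanishes on the new column at all remaining rows. A row can then be removed only in $G$, and only because $p_j=1$. Had $j$ been used before, no such row would remain. This proves (a).

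For (b), let $(p,z)$ be a removed row. If it is removed because $p_j=1$, then so are all rows of $p$. Otherwise some probe differs from its answer on a new label, while it equals that answer on the old, non-empty hull. Then $p$ is no longer alive, so none of its rows remain.

For (c), choose $g(v)$ and $g'(v)$ independently and uniformly from each non-empty $A_v$, and arbitrarily for other $v$. Every test in question accepts with probability at least $2^{-D}$. □

### 3.2 Separate bounds on false positives and false negatives

By [HLL00, Section 3.2], *CCS* satisfies $RECT(k,l)$ for integers $k$ and $l$ whenever $\binom{k+l+2}{l+1}>n$. This holds for $k=\lfloor(l+1)n^{1/(l+1)}\rfloor$. We now show that the exponent cannot be lowered.

**Theorem 8** *Let $0<\varepsilon<1$, and let $A$ be an efficient randomized learner. Suppose that one of the following holds.*

*(a) $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the integer $l\ge1$ is fixed, and $k_0=n^\varepsilon$.*

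*(b) Non-uniform ETH holds, the integer $l=l(n)\ge1$ is $o(\log n/\log\log n)$, and $k_0=(\log n)^{c_\varepsilon}$ for a suitable constant $c_\varepsilon$ depending only on $\varepsilon$.*

*Then for infinitely many $n$ there is a class $F$ of size $n$, on a domain of size polynomial in $n$, with the following properties. First, $\mathrm{EGuar}(RECT(k_0,1),F)$ holds. Second, for some target and sequence of instances, $A$ violates $RECT(n^{(1-\varepsilon)/(l+1)},l)$ with probability at least $1-\varepsilon$.*

We need a locking whose height bound does not depend on $B$.

**Lemma 9** *For each $0<\theta\le1$ there is a $c_1$ such that, for all large $\nu$, every $P$ with $B\ge2$ has a $\nu^{c_1}$-locking with $|Z|\le4m^\theta$ and $|Y|\le B^{c_1}$. It is computed by a circuit of size $(\nu mB)^{c_1}$.*

**Proof** Let $D=\lceil1/\theta\rceil+1$ and $\tau=2^{-D}$. Use Lemma 6(a) with $\sigma=\tau^4/2$. Put

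$$h=\lceil\theta\log(2m)\rceil,\qquad q=\lceil2\tau^{-2}\ln(2B)\rceil .$$

Since $s$ is constant, the size bounds follow. We choose the lists at random.

First choose all probes independently and uniformly. Consider any assignment of subspaces to the $2N$ ends. Call an end *low* if its subspace has dimension at most $D$, and call the assignment *saturated* if less than a fraction $\tau$ of the ends are low.

For a fixed saturated assignment, a random probe vanishes with probability at most $2\tau\le2^{-1/\theta}$. Each word is thus alive with probability at most $1/(2m)$, independently. The probability that at least $i$ words are alive is at most $\binom mi(2m)^{-i}\le2^{-i}$. There are at most $2^{2Ns^2}$ assignments. So we can fix the probes in such a way that

> (i) every saturated assignment leaves at most $2Ns^2$ words alive.

Next choose the tests on all lists independently and uniformly. A list avoids a fixed set of at least $\tau^2N/2$ tests with probability at most $1/(2B)$. There are at most $2^N$ such sets. By the same calculation, we can fix the lists in such a way that

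> (ii) every set of at least $\tau^2N/2$ tests is avoided by at most $N$ of the lists.

At most $2N(s+1)$ steps of a chain enlarge a hull. By Lemma 7(a), this bounds the height of $K$.

Now let the formula be unsatisfiable, and consider the steps of a chain in $G$ that enlarge no hull. While the spaces $U_v$ are not saturated, at least a fraction $\tau^2$ of the tests have two low ends. By Lemma 7(c), the open tests with two low ends form a fraction at most $\sigma4^D=\tau^2/2$. So at least $\tau^2N/2$ tests are not open.

Apply this at the last such step before saturation. The steps in question up to that point have distinct indices, and all their tests are open. By (ii), there are at most $N$ of them. After saturation there are at most $2Ns^2$ more, by (i) and Lemma 7(b).

The height of $G$ is therefore at most $2N(s+1)+N+2Ns^2$, which is polynomial in $\nu$. □

**Proof of Theorem 8** Take $c_1$ from Lemma 9 with $\theta=\varepsilon/2$. In case (a), let $n=\nu^E$ for an integer $E>c_1/\varepsilon$. In case (b), let $n=2^{\lceil\sqrt\nu\rceil}$. Put

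$$L=l+1,\qquad k=n^{(1-\varepsilon)/L},\qquad B=\lceil n^{(1-\varepsilon/2)/L}\rceil .$$

Let $P$ consist of the $B$ words with exactly one 1. Thus $m=B$ and $w=1$.

Suppose a strategy satisfies $RECT(k,0)$ on the word whose 1 is in position $j$. Then $j$ is among the first $\lfloor k\rfloor+1$ positions at which the strategy predicts 1 after seeing only zeros. So $P$ is $\rho$-hard for $RECT(k,0)$ with $\rho=1-(k+1)/B$. Since $n^{1/L}$ grows faster than any power of $\log n$,

$$\rho^L\ge1-2L\,n^{-\varepsilon/(2L)}\longrightarrow1 .$$

For large $n$ we also have

$$m|Z|\le4B^{1+\theta}\le16\,n^{(1-\varepsilon^2/4)/L}\le n^{1/L}.$$

The quantity $S$ in Theorem 3 can be taken polynomial in $n$. Thus $S^{c'}$ is polynomial in $\nu$ in case (a), and is $2^{O(\sqrt\nu)}$ in case (b). In either case Theorem 3 applies for infinitely many $\nu$.

The resulting class can be learned with one false negative and $L(\nu^{c_1}+2)+1$ false positives. The latter is at most $k_0$ for large $n$, with $c_\varepsilon=2c_1+1$.

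Finally, suppose that $RECT(k,0)$ is violated in all $L$ blocks. Then either some block has more than $k$ false positives, or every block has a false negative. In both cases $RECT(k,l)$ is violated. □

Combining this with Theorem 2 gives an equivalence.

**Corollary 10** *Fix $l\ge1$ and $0<\varepsilon\le1/(l+2)$. The following are equivalent:*

*(a) $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*(b) SCS is efficient.*

*(c) Some efficient deterministic learner satisfies $RECT(n^{(1-\varepsilon)/(l+1)},l)$, for every $n$, on all classes $F$ of size $n$ for which $\mathrm{EGuar}(RECT(n^\varepsilon,1),F)$ holds.*

**Proof** Theorem 2 shows that (a) implies (b). Since $\varepsilon\le(1-\varepsilon)/(l+1)$, the optimality of *SCS* shows that (b) implies (c). Theorem 8(a) shows that (c) implies (a). □

### 3.3 A single linear loss

After scaling, and exchanging the labels if necessary, any linear loss with positive coefficients has the form $M_++bM_-$ with $b\ge1$. Let $\mathrm{opt}_b(F)$ be the least loss that a deterministic learner can guarantee on $F$.

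Let $\alpha>1$ satisfy $\alpha^{-1}+\alpha^{-b}=1$. By [HLL00, Theorems 9 and 16], *CCS* guarantees loss at most $\log_\alpha n$. We also have

$$2\le\alpha^b\le1+b .\tag{3}$$

The first inequality follows from $\alpha^{-b}\le\alpha^{-1}$, and the second is [HLL00, Theorem 26].

**Theorem 11** *Assume non-uniform ETH. Let $0<\varepsilon<1$, let $b=b(n)\ge1$ be $n^{o(1)}$, and let $A$ be an efficient deterministic learner. For infinitely many $n$ there is a class $F$ of size $n$, on at most $n^4$ instances, such that $\mathrm{opt}_b(F)\le\varepsilon\log_\alpha n$ and $A$ can be forced to incur loss greater than $(1-\varepsilon)\log_\alpha n$.*

For $b=1$, the optimal algorithm runs in quasi-polynomial time, so an assumption stronger than $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ is to be expected. Lemma 9 is also too weak here, since the height must be a small fraction of $\log n$. We use instead a constant number of tests with long labels.

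**Lemma 12** *There is an absolute constant $c_0$ with the following property. For all $0<\theta\le1$, $\delta>0$ and $E\ge1$ there is a constant $\kappa_0$ such that, for all large $\nu$ and $s=\lceil\delta\nu\rceil$, every $P$ with $m\ge2^{s/E}$ has a $(2\theta B+\kappa_0)$-locking with $|Z|\le m^\theta$ and $|Y|=4^s$. It is computed by a circuit of size $(mB2^s)^{c_0}$.*

**Proof** Use Lemma 6(b) with $\sigma=\theta2^{-8/\theta^2}$. Take $q=1$, and assign the $N$ tests to the $B$ indices cyclically. Give each word $h_0=\lfloor\theta\log m/(2N)\rfloor$ probes at every end, with independent uniform functionals. Since $N$ is constant, the size bounds follow.

Put $\Delta_0=\lceil8N/\theta\rceil$. For large $\nu$ we have $h_0\ge\theta\log m/(4N)$, and hence $h_0\Delta_0\ge2\log m$.

Consider an assignment of subspaces to the ends with total dimension $\Delta_0$. Each word is alive with probability $2^{-h_0\Delta_0}\le m^{-2}$, independently. So at least $i$ words are alive with probability at most $m^{-i}$.

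Such an assignment is described by $\Delta_0$ pairs consisting of an end and a vector. There are thus at most $(2N2^s)^{\Delta_0}$ of them. Since $s\le E\log m$, a union bound gives a constant $I$ and a choice of probes for which each such assignment leaves at most $I$ words alive. Passing to subspaces gives the same conclusion whenever the total dimension is at least $\Delta_0$.

Follow a chain, and let $\Delta$ be the sum of $d_v$ over all ends. At most $2N$ steps make an empty hull non-empty. The other steps are of three kinds.

1. Steps that begin with $\Delta\ge\Delta_0$. By Lemma 7(b), there are at most $I$.
2. Steps that begin with $\Delta<\Delta_0$ and enlarge a hull. Each increases $\Delta$, so there are at most $\Delta_0$.
3. Steps that begin with $\Delta<\Delta_0$ and enlarge no hull.

The third kind does not occur in $K$, so $K$ has constant height.

For $G$ and an unsatisfiable formula, consider the last step of the third kind. At that point $\Delta<8N/\theta$, so at most $\theta N$ tests have $d_u+d_v>8/\theta^2$. By Lemma 7(c), at most $\theta N$ of the other tests are open. Steps of the third kind have distinct indices, each with an open test. There are therefore at most $2\theta N\lceil B/N\rceil\le2\theta B+2N$ of them.

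We may take $\kappa_0=4N+I+\Delta_0$. □

**Proof of Theorem 11** Let $c'$ be the constant of Theorem 3 for the exponent of $A$. We may assume $c_0\ge1$. Choose $\delta>0$ with $3c_0c'\delta<\delta_0$. Put $s=\lceil\delta\nu\rceil$, $n=2^s$, and

$$\Lambda=\log_\alpha n,\qquad L=\lceil2/\varepsilon\rceil,\qquad\theta=\varepsilon/8,\qquad v=(1-\varepsilon)\Lambda/L .$$

By (3) and the hypothesis on $b$, we have $\Lambda=n^{o(1)}$ and $b=o(\Lambda)$.

Give a binary string the cost 1 for each zero and $b$ for each one. Consider the strings whose cost exceeds $v$, but whose proper prefixes all cost at most $v$. They form a complete prefix code. Pad them with zeros to length $B=\lfloor v\rfloor+1$, and let $P$ be the resulting set of words. Each word has at most $w=\lfloor v/b\rfloor+1$ ones.

The sum of $\alpha^{-\text{cost}}$ over the unpadded strings is 1, and their costs lie in $(v,v+b]$. With (3), this gives

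$$n^{(1-\varepsilon)/L}<m\le(1+b)\,n^{(1-\varepsilon)/L}.$$

Every deterministic strategy errs on all bits of one of the unpadded strings. Hence $P$ is $(1/m)$-hard for the constraint $M_++bM_-\le v$.

Apply Lemma 12 with $E=L/(1-\varepsilon)$. For large $n$,

$$(m|Z|)^L\le\big((1+b)^L\,n^{1-\varepsilon}\big)^{1+\theta}\le n .$$

Since $m\le n$ and $B\le n$, we can take $S=n^{3c_0}$. By the choice of $\delta$, Theorem 3 applies for infinitely many $\nu$. The domain has size at most $2Bn^3\le n^4$.

The probability in Theorem 3(b) is at least $m^{-L}-1/(2n)>0$. As $A$ is deterministic, it loses more than $v$ in every block, and more than $(1-\varepsilon)\Lambda$ in all. On the other hand, Theorem 3(a) gives

$$\mathrm{opt}_b(F)\le L(2\theta B+\kappa_0+2)+1+v+b\le\Big(2\theta+\frac1L+o(1)\Big)\Lambda .$$

Since $2\theta+1/L\le3\varepsilon/4$, this is at most $\varepsilon\Lambda$ for large $n$. □

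### 3.4 Comparing an efficient learner with the optimal one

When the costs are sufficiently unequal, we can determine how closely an efficient learner can approach $\mathrm{opt}_b(F)$.

**Corollary 13** *Let $\varepsilon>0$, and suppose that $b=b(n)$ satisfies $\log b/\log\log n\to\infty$ and $\log b/\log n\to0$.*

*(a) Some efficient deterministic learner has loss at most $(1+\varepsilon)\frac{\log n}{\log b}\,\mathrm{opt}_b(F)$ on every class $F$ of sufficiently large size $n$.*

*(b) Under non-uniform ETH, every efficient deterministic learner can be forced, for infinitely many $n$, to incur loss greater than $(1-\varepsilon)\frac{\log n}{\log b}\,\mathrm{opt}_b(F)$ on some class $F$ of size $n$.*

**Proof** For (a), use the cautious rule until it has made $\lceil b\rceil$ mistakes, and then switch to *CCS*. If $\mathrm{opt}_b(F)<b$, an optimal learner makes no false negatives. By Lemma 1, the cautious rule is then optimal and the switch never occurs.

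Otherwise $\mathrm{opt}_b(F)\ge b$, and the loss is at most $b+1+\log_\alpha n$. Fix $0<\eta<1$ and let $x=(1-\eta)(\ln b)/b$. For large $b$,

$$e^{-x}+e^{-bx}\ge1-x+b^{\eta-1}>1,$$

so $\ln\alpha>x$. Thus $\log_\alpha n\le(1+o(1))\,b\log n/\log b$, and (a) follows.

For (b), apply Theorem 8(b) with a small $\eta$ in place of $\varepsilon$, and with

$$l+1=\lfloor(1-2\eta)\log n/\log b\rfloor .$$

The resulting class has $\mathrm{opt}_b(F)\le b+k_0=(1+o(1))b$. For large $n$,

$$n^{(1-\eta)/(l+1)}\ge b^{1+\eta}\ge(l+1)b .$$

So violating either bound of the constraint costs at least $(l+1)b$. Taking $\eta$ small enough proves (b). □

## A Appendix

A *projection game* is a bipartite multigraph in which each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left vertex to the label of its right vertex. The *value* is the largest fraction of edges satisfied by a labeling.

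### A.1 Derivation of Lemma 6(a)

The PCP theorem [ALM+98] and parallel repetition [Raz98], in the regular form used in [Fei98], give the following. For each $\sigma>0$ there is a polynomial-time reduction from 3SAT to projection games with constantly many labels, on graphs that are regular on each side. Satisfiable formulas yield value 1, and unsatisfiable ones yield value at most $\sigma$.

Take the left vertices as variables, and embed their labels in $\mathbf F_2^s$. For each ordered pair $(e,e')$ of edges with a common right vertex, include a test on their left vertices. It accepts $(a,a')$ when both are genuine labels and $\pi_e(a)=\pi_{e'}(a')$. A game of value 1 gives a satisfiable system.

Suppose that labelings $g$ and $g'$ pass a fraction $\beta$ of the tests. Label the left side by $g$, and label each right vertex by projecting $g'$ along a random incident edge. In expectation this satisfies at least a fraction $\beta$ of the edges. So a game of value at most $\sigma$ gives a $\sigma$-sound system.

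Finally, fix a set of variables, and let $\mu_x$ be the fraction of edges at the right vertex $x$ that lead into it. For uniform $x$, the fraction of ends in the set is $\mathbf E\mu_x$. The fraction of tests with both ends in it is $\mathbf E\mu_x^2\ge(\mathbf E\mu_x)^2$. Thus the system is expanding. □

### A.2 Derivation of Lemma 6(b)

The parameterized PCP theorem of [GLR+24] gives an absolute constant $\eta>0$ with the following property. For each $\delta'>0$ there is a deterministic reduction from $\nu$-clause formulas to systems of two-variable tests. For large $\nu$, its running time and alphabet size are at most $2^{\delta'\nu}$. The number of tests is bounded in terms of $\delta'$ alone. Satisfiable formulas yield satisfiable systems. For unsatisfiable formulas, no labeling passes more than a fraction $1-\eta$ of the tests.

Form a projection game with the tests on the left and the variables on the right. A test is labeled by an accepted pair, and its two edges project to the two entries. For an unsatisfiable formula the value is at most $1-\eta/2$.

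By [Rao11], repeating a projection game of this value in parallel $J$ times lowers the value to at most $\sigma$. Here $J$ depends on $\eta$ and $\sigma$, but not on the alphabet.

Regard the edges of the repeated game as tests. Since the graph is bipartite, a pair of labelings does no better than a single one. The number of tests is bounded in terms of $\delta'$ and $J$. By repeating all tests equally often, we can make it one fixed number $N$.

The alphabet size and running time are $2^{O(J\delta'\nu)}$. Choose $\delta'$ small enough that both are at most $2^{\delta\nu}$, and embed the labels in $\mathbf F_2^s$. □
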